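# SHORT RESOURCE SUMMARIES ARE HARD TO PREPARE UNLESS SPARSE SUBSET SUMS HAVE SHORT REFUTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A resource state may have to be summarized before its objective is known. In the deferred-cost model of Anonymous (2026), $O((d/\rho)\log R)$ bits suffice at horizon $R$, reward rank $d$ and regret $\rho$, whatever the precision $P$ of the state. Efficient encoding for arbitrary prices was left open. We give a conditional negative answer. A randomized encoder that compresses enough yields a nondeterministic circuit of comparable size that certifies, for many targets, that no $k$ entries of a given list sum to the target. The decoder may use unlimited computation.

Suppose such circuits need superpolynomial size for $k=\lceil\log n\rceil$ and some lists of $n$ numbers with $n^\theta$ bits, where $0<\theta<1$. Then, at logarithmic rank and small constant regret, polynomial-size encoders need $\Theta(P)=\Theta(R^\theta)$ bits, while unrestricted encoders need $O(\log^2R)$. Conversely, an efficient deterministic refutation algorithm yields an efficient short encoder. Under a generic assumption, that some one-way function resists a statistical zero-knowledge oracle, we also construct full-rank instances where $R^\eta$ bits preserve every feasible plan but efficient encoders need $\Omega(R^{1-\eta})$, for any $\eta>0$.

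## 1 INTRODUCTION

In early-exit computation, a deep step can force work that earlier shallow steps skipped. Anonymous (2026), called *the source* below, asks how many bits about this liability must be kept when the task arrives later. At small fixed regret the answer is

$$\Theta_\rho\big(\min\{P,\ d\log(1+R/d)\}\big). \tag{1}$$

Low-rank rewards therefore permit strong compression of a precise state.

The source attains the rank term efficiently when rebates are superincreasing and the number of depths is fixed. For arbitrary prices, its encoder enumerates $R^{O(d/\rho)}$ thresholds. It asks for a fast short code, and cautions that hardness of this particular search would not exclude a different encoder.

There is a further obstacle to a lower bound. The decoder knows all prices and has unlimited time, so it can solve any subset-sum problem about them. The encoder might send a hash and leave the search to it. A reduction must extract something from the encoder alone.

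Collisions provide the starting point. Suppose a deterministic encoder with small regret gives the same message to histories with 9 and 11 units of spare capacity. Then no short request can cost 10 or 11, since a task built around it would need different first actions after the two histories. The collision is an easily checked proof that certain subset sums do not exist. For randomized encoders a single collision proves nothing, and we use entropy comparisons instead.

We prove four results.

- **Arbitrary prices.** Short efficient encoders yield short refutations of sparse subset sums (Theorem 1). If these refutations do not exist, the rank term in (1) is unavailable to efficient encoders (Corollary 4.1).
- **Growing depth.** The same reduction works with superincreasing rebates when the number of depths grows (Theorem 2). The source also leaves this regime open.
- **Individual instances.** If some one-way function resists a statistical zero-knowledge oracle, efficient encoders miss the instance optimum by an almost linear factor at full rank (Theorem 3).
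- **A converse.** Efficient deterministic refutation gives efficient short encoders for all three-depth price tapes (Theorem 4). Some hardness assumption about refutation is therefore necessary.

The reductions are unconditional. The resulting lower bounds depend on the stated assumptions.

## 2 RELATED WORK

Table 1 compares settings in which an efficient encoder must produce a short message.

**Table 1:** Decoder power and the object to be recovered.

| Setting | Decoder | Goal |
|---|---|---|
| Samplable sources (Trevisan et al., 2005) | Efficient | Recover the input |
| Universal compression (Bauwens and Zimand, 2023) | Unbounded | Recover an input that has a short description |
| Instance compression (Harnik and Naor, 2010) | Unbounded | Decide an unseen instance |
| This paper | Unbounded, knows all prices | Compare one number with a later threshold |

Pseudorandomness prevents compression when decoding must be efficient. With an unbounded decoder, Bauwens and Zimand show that efficient encoding adds only polylogarithmic overhead for recovery. Our conditional results show that comparison behaves differently.

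Fortnow and Santhanam (2011) and Drucker (2015) turn instance compression into certificates, and Drucker handles randomized compression through statistical zero knowledge. Liu and Vaikuntanathan (2016) use an entropy oracle to break private information retrieval. We borrow this strategy of comparing output distributions. Kernel lower bounds for weighted problems (Jansen et al., 2021) charge for the weights, which our decoder receives free.

Our refuters are the adversaries against demi-bits of Rudich (1997). He conjectured that the subset-sum generator of Impagliazzo and Naor (1996) resists nondeterministic circuits. Ordinary hardness of sparse subset sums is used by Gentry (2009) and studied as planted $k$-SUM by Agrawal et al. (2024). Our converse follows the idea of Hirahara (2018) of applying an average-case test to a randomized encoding of a worst-case string.

The hard histories, commitment tasks and deletion repair come from the source. Our contribution is the pair of reductions between encoding and refutation, together with their consequences.

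## 3 MODEL AND COMPUTATIONAL CONTRACT

A word $z$ of depths in $\{1,\dots,K\}$ costs

$$C(z)=\sum_i\Big[\ell_i\max_{j\ge i}z_j+c_i-Q_i\mathbf 1\{z_i<\max_{j\ge i}z_j\}\Big],$$

where $\ell_i\ge Q_i\ge0$ and $\ell_i+c_i\ge0$. Raising a depth or appending a position never lowers the cost. For a history $p$ and a future word $w$ of length $R$,

$$C(pw)=g_p(\max w)+D_{\rm fut}(w),$$

where $D_{\rm fut}$ is the standalone future cost (source, Appendix A).

Except in Theorem 2, we take $K=3$. The liabilities $g_1,g_2$ are then public and $g_3$ is hidden. An instance has *precision* $P$ if, after rescaling all prices, $g_3$ lies on a public grid of step $2^{-P}$ in a unit interval. A position is *activated* if its depth is three. An MPH-$d$ reward is a maximum of nonnegative weighted sums of conjunctions, each involving at most $d$ activations (Feige et al., 2015). Rewards lie in $[0,1]$. Logarithms are binary, and $h_2$ is binary entropy.

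**Handoff.** The prices, budget $B$, past suffix maxima, spending and viable first actions are public. Every admitted history has a feasible completion. The encoder sends $b$ bits, and then the task is revealed. The actor receives exact spending and viable actions after each step. It must stay within budget almost surely, with expected regret at most $\rho$ for every history and task. Shared and private coins are allowed.

**Efficient encoders.** An encoder has *size* $T$ if a Boolean circuit of size $T$ computes its message from the history and the coins. The circuit may depend arbitrarily on the public instance, so public preprocessing time is free. The actor is unrestricted.

An encoder is a *quantizer* if, for each choice of coins, each message corresponds to an interval of liabilities. The source's rounding codes, with one label per threshold, are quantizers.

**Refuters.** Put $N=2^P$ and identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. For $a\in\mathbb Z_N^n$, let

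$$\Sigma_k(a)=\Big\{\sum_{i\in S}a_i \bmod N:\ |S|\le k\Big\}.$$

A *refuter of density* $\delta$ for $\Theta\subseteq\mathbb Z_N$ accepts no element of $\Theta$ and at least $\delta N$ elements of $\mathbb Z_N$. A nondeterministic refuter accepts when some witness makes it accept.

**Entropy Difference.** This promise problem takes two sampling circuits $X_1,X_2$. Its yes-instances satisfy $H(X_1)\ge H(X_2)+1$, and its no-instances satisfy $H(X_2)\ge H(X_1)+1$. It is complete for statistical zero knowledge (Goldreich and Vadhan, 1999), and hence lies in AM (Aiello and Håstad, 1991). Since AM is contained in NP/poly, there are polynomial-size nondeterministic circuits that accept all yes-instances and reject all no-instances.

## 4 A PRECISION LAW FOR EFFICIENT ENCODERS

**Theorem 1 (Encoders yield refuters).** *Given $a\in\mathbb Z_{2^P}^n$ and $1\le k\le n$, one can construct in polynomial time a three-depth instance of horizon $R=n+k+3$ and precision $P$ with the following property. Suppose*

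$$\xi:=\Big(2\Big\lceil\frac{k+2}{d}\Big\rceil+1\Big)\rho<\frac12,$$

*and a $b$-bit encoder of size $T$ achieves regret $\rho$ for MPH-$d$ rewards.*

1. *If $b\le[1-h_2(\xi)]P-4$, then $\Sigma_k(a)$ has a nondeterministic refuter of density $1/P$ and size $(T+P)^{O(1)}$. The exponent is absolute.*
2. *Put $s=\lceil P/(1-2\xi)\rceil$. If the encoder is a quantizer and $b\le P-\log(2s)$, then $\Sigma_k(a)$ has a deterministic refuter of density $1/2$ and size $O(s(T+P))$.*

*For $d=1$, the regret guarantee is needed only for additive rewards.*

**Why short messages give certificates.** Each sparse sum becomes a capacity threshold at which the best first action changes. The message must therefore distinguish the windows just below and just above that threshold, at every scale that fits in the capacity range. Around a uniformly random point, the information available to distinguish such windows sums to at most $b$ over all $P$ scales. If $b$ is small, many points have a scale with too little information. That deficiency can be certified from the encoder's circuit without running the actor. Appendices A and B give the proof.

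To obtain a lower bound, fix $0<\theta<1$ and a function $1\le k(n)\le n$, and put $P=\lceil n^\theta\rceil$.

**Hypothesis $\mathrm H(k,\theta)$.** *For some sequence of lists $a\in\mathbb Z_{2^P}^n$, nondeterministic refuters of density $1/P$ for $\Sigma_k(a)$ require size $n^{\omega(1)}$.*

Random lists are the natural candidates. The hypothesis is a sparse, long-output analogue of Rudich's conjecture. We do not derive it from that conjecture.

**Corollary 4.1 (Conditional precision law).** *Assume $\mathrm H(k,\theta)$. On the corresponding instances, for all large $n$, polynomial-size encoders need*

- *more than $[1-h_2(3\rho)]P-4$ bits at rank $k+2$ and any fixed regret $\rho<1/6$;*
- *$(1-o(1))P$ bits for additive rewards at regret $\rho=o(1/k)$.*

*Here $P=\Theta(R^\theta)$, and sending the state uncompressed takes $P$ bits.*

Unrestricted encoders need only $O((d/\rho)\log R)$ bits (source, Appendix W.6). Table 2 shows the resulting gaps.

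**Table 2:** Message lengths under $\mathrm H(\lceil\log n\rceil,\theta)$.

| Rewards and regret | Unrestricted encoder | Polynomial-size encoder |
|---|---|---|
| Rank $\lceil\log n\rceil+2$, $\rho=1/20$ | $O(\log^2R)$ | $\Theta(P)=\Theta(R^\theta)$ |
| Additive, $\rho=1/\log^2R$ | $O(\log^3R)$ | $(1-o(1))P$ |

The hard tasks in the first row have two conjunctions. An actor that knows the state solves each by checking four plans.

For quantizers, an ordinary cryptographic assumption suffices. A polynomial-time quantizer that takes the tape as input and meets part 2 on all these instances, with fixed $\xi$, distinguishes a planted $k$-sum from a uniform target.

**Growing depth.** Superincreasing rebates do not prevent this reduction once many depths are available, because a staircase of depths can select a sum of depth prices.

**Theorem 2 (Superincreasing rebates).** *Given $a$ and $k$ as above, one can construct in polynomial time an instance with $K=k+3$ depths, $2^P$ histories, horizon $R\le2+(k+1)(n+k+1)$ and positive superincreasing rebates, with the following property. Both conclusions of Theorem 1 hold, with $\xi=3\rho$, for encoders of regret $\rho<1/6$ on monotone utilities that depend on at most $K$ positions.*

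The source's Theorem 5 serves these utilities with $O_\rho(K^2\log R)$ bits, using $O_K(R^K)$ arithmetic operations. Under $\mathrm H(\lceil\log n\rceil,\theta)$, that message length cannot be achieved in polynomial time when $K$ is part of the input. Appendix C proves Theorem 2.

## 5 A WITNESS WITH A SHORT EXACT CODE

Section 4 compares efficient encoders with the worst-case law. For a comparison with the optimum of one instance, no assumption about subset sums is needed.

**Theorem 3 (Instance-specific gap).** *Assume that some polynomial-time function is one-way against polynomial-size circuits with gates for a fixed language solving Entropy Difference. For every $0<\eta<1$, there is a polynomial-time constructible sequence of three-depth instances, with $R\to\infty$, such that:*

1. *A deterministic message of at most $R^\eta$ bits determines every feasible future word.*
2. *For every fixed $\rho<1/6$, polynomial-size encoders with regret $\rho$ at rank $R-1$ need $\Omega_\rho(R^{1-\eta})$ bits.*

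The prices simulate a pseudorandom generator, so that its outputs are the only thresholds in the capacity range. There are few outputs, and the rank of the capacity among them is a short exact message. A short efficient message would let an entropy oracle distinguish these outputs from random strings. Appendix D gives the details.

## 6 ACHIEVABILITY

**Theorem 4 (Refuters yield encoders).** *Let $0<\rho<1$, $k=\min\{R,\lceil2d/\rho\rceil\}+3$ and $n=2(R+3)^2$. Suppose a deterministic algorithm runs in time $\tau$ and, given any $a\in\mathbb Z_{2^m}^n$, acts as a refuter of density $\delta$ for $\Sigma_k(a)$.*

*Consider any three-depth instance of horizon $R$ with integer future prices. Let $L\ge1$ bound the bit lengths of these prices and of $\lfloor B-g_3\rfloor$. There is an always-safe randomized code with regret at most $\rho$ for MPH-$d$ rewards and*

$$b\le m+\log\frac{L+1}{\delta^2\rho}+6.$$

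*Its encoder runs in time polynomial in $R,L,m,\tau,1/\delta$ and $\log(1/\rho)$.*

**Why refutation suffices.** The encoder looks for the largest dyadic interval around its capacity that it can certify to be free of relevant thresholds. An almost linear hash converts this question into a sparse-sum query. Few intervals escape certification, so the resulting partition has few cells. A short fingerprint identifies the cell. Appendix E gives the proof.

Efficient refutation at $m=O(k\log n)$, with inverse-polynomial density, would thus give efficient messages of $O((d/\rho)\log R+\log L)$ bits for arbitrary prices.

## 7 DISCUSSION

**The role of the assumptions.** If P = NP, the refuter in Theorem 4 exists with $m=O(k\log n)$. An unconditional version of Table 2 would therefore separate P from NP. The two directions do not form an exact equivalence: general encoders yield nondeterministic refuters, whereas Theorem 4 uses a deterministic algorithm.

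**Scope and open directions.** We do not know whether ordinary planted $k$-SUM hardness suffices for encoders that are not quantizers. The hypothesis is proposed only for sublinear precision, since lattice reduction solves random subset sums at sufficiently high precision (Lagarias and Odlyzko, 1985). At fixed rank, regret and depth, the source's enumeration already takes polynomial time, so our separations let one of these parameters vary. Its codes for supplied price structure are unaffected.

## 8 CONCLUSION

An encoder that compresses a resource state enough also certifies that many subset sums are absent. Under $\mathrm H(k,\theta)$, this forces efficient encoders to keep a constant fraction of the state, and almost all of it at small regret. The savings promised by low reward rank can then require superpolynomial computation.

## A HARD HISTORIES AND SEPARATING TASKS

### A.1 Histories

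We use the histories of the source's Appendix C.1, scaled to integers and stated for any $K\ge3$. There are two past blocks. Each has prices $\ell=Q=(1,2,\dots,2^{P-1},1)$, of total $N$, and zero fees. For $0\le x<N$, define $p_x$ as follows.

- In the first block, position $j<P$ has depth $K$ if bit $j$ of $x$ is zero, and depth one otherwise. The last position has depth $K$.
- In the second block, position $j<P$ has depth two if bit $j$ of $x$ is one, and depth one otherwise. The last position has depth two.

The first block costs $KN-x$. The second costs $N+x+1$ if the future maximum $M$ is at most two, and $(M-1)N$ otherwise. Hence

$$g_1=g_2=(K+1)N+1,\qquad g_M=(K+M-1)N-x\quad(M\ge3). \tag{2}$$

Spending and suffix maxima do not depend on $x$. Dividing all prices by $N$ gives precision $P$.

Write $E(x,\omega)$ for the message after $p_x$, where $\omega$ contains all the encoder's coins, shared or private. Say that $E$ *separates* $\Theta\subseteq\mathbb Z_N$ *with error* $\xi$ if the following holds. For each $t\in\Theta$, some randomized rule decides whether $x\ge t$ from $(\omega,E(x,\omega))$, with error at most $\xi$ for every $x$.

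### A.2 A tape for any list

Take $K=3$, positive integers $u_1,\dots,u_q$ and an integer $A\ge0$. Write $u(S)=\sum_{i\in S}u_i$ and $\Lambda=\sum_iu_i$. The instance $I(u,A)$ has the histories above, zero fees, and

$$\ell=Q=(\Lambda,u_1,\dots,u_q,\Lambda),\qquad B=5N+8\Lambda+A.$$

**Lemma A.1.** *A word that activates both end positions and exactly the middle set $S$ is feasible after $p_x$ if and only if $u(S)-A\le x$. Every other word is feasible. Moreover, an encoder with regret $\rho$ for MPH-$d$ rewards separates*

$$\{u(S)-A:\ |S|\le r\}\cap[0,N)$$

*with error $(2\lceil(r+1)/d\rceil+1)\rho$.*

*Proof.* An activated position costs three times its price. An unactivated position costs at most twice its price, with equality if the last position is activated. A word of the first kind therefore has standalone cost $8\Lambda+u(S)$, and any other word costs at most $8\Lambda$. Since $g_3=5N-x$ and all liabilities are at most $5N$, both feasibility claims follow. In particular, all first actions are viable, so the initial public view is independent of $x$.

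Fix $t=u(S)-A$ in the displayed set. Split $S$, together with the last position, into $v\le\lceil(r+1)/d\rceil$ groups of size at most $d$. Put $\gamma=1/(2v+1)$. As in the source's Appendix X.2, give reward $\gamma$ for activating the first position and $2\gamma$ for each fully activated group. This reward is MPH-$d$, and it is additive when $d=1$.

If $x\ge t$, the full reward is feasible, so leaving the first position unactivated loses at least $\gamma$. If $x<t$, leaving it unactivated permits reward $2v\gamma$. Activating it prevents some group from being completed and permits at most $(2v-1)\gamma$. These bounds cover every feasible continuation, whatever feedback arrives later.

Whether the actor activates the first position thus decides whether $x\ge t$, with error at most $\rho/\gamma$. ∎

## B FROM SEPARATION TO REFUTATION

**Lemma B.1 (Entropy test).** *Let a $b$-bit encoder of size $T$ separate $\Theta$ with error $\xi<1/2$. Put $c=1-h_2(\xi)$ and suppose $b\le cP-4$. Then a circuit of size $(T+P)^{O(1)}$ maps each $t\in\mathbb Z_N$ to at most $P$ inputs of Entropy Difference, such that:*

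- *for $t\in\Theta$, all are no-instances;*
- *for at least $N/P$ values of $t$, one is a yes-instance.*

*Proof.* For $0\le j\le P$, let $\mathcal D_{t,j}$ be the law of $Y=(\omega,E(X,\omega))$ when $X$ is uniform on the cyclic interval $[t,t+2^j)$. For $j<P$, let a uniform bit $V$ select between the windows $[t-2^j,t)$ and $[t,t+2^j)$, and draw $X$ from the selected window. Define

$$J_j(t)=I(V;Y)=H(\mathcal D_{t-2^j,j+1})-\tfrac12H(\mathcal D_{t-2^j,j})-\tfrac12H(\mathcal D_{t,j}).$$

*Total information.* Put $F(j)=\mathbb E_tH(\mathcal D_{t,j})$ for uniform $t$. Translation invariance gives $\mathbb E_tJ_j(t)=F(j+1)-F(j)$. Also $F(0)=H(\omega)$ and $F(P)\le H(\omega)+b$. Therefore

$$\mathbb E_t\sum_{j<P}J_j(t)\le b. \tag{3}$$

*Thresholds.* Call $j$ *interior* for $t$ if $2^j\le t\le N-2^j$. Then neither window wraps around, and $V$ indicates whether $X\ge t$. For $t\in\Theta$, Fano's inequality gives $J_j(t)\ge c$ at every interior scale.

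*Other points.* Let $\nu(t)$ count the interior scales. Scale $j$ fails to be interior for fewer than $2^{j+1}$ points, so $\mathbb E_t\nu(t)\ge P-2$. Let $Z$ be the set of points having an interior scale with $J_j(t)\le c-1/P$. For every $t$,

$$\sum_{j<P}J_j(t)\ge c\,\nu(t)-1-P\,\mathbf 1\{t\in Z\}.$$

Averaging and using (3) gives $b\ge cP-3-P|Z|/N$. Hence $|Z|\ge N/P$.

*The queries.* For each interior $j$, let $X_1$ consist of $4P$ independent copies of $(V,Y)$, followed by $\lfloor4Pc\rfloor-1$ uniform bits. This count is positive because $cP\ge4$. Let $X_2$ consist of $4P$ independent copies of $Y$, followed by $4P$ uniform bits. Both sampling circuits are built directly from $E$ and $t$.

Since $H(V,Y)=H(Y)+1-J_j(t)$,

$$H(X_1)-H(X_2)=\lfloor4Pc\rfloor-1-4PJ_j(t).$$

This is at most $-1$ when $J_j(t)\ge c$, and at least $2$ when $J_j(t)\le c-1/P$. ∎

**Proof of Theorem 1.** Represent the entries of $a$ in $\{1,\dots,N\}$. Form $u$ by appending $N,2N,\dots,(k+1)N$, and put $A=(k+1)N$. The instance $I(u,A)$ has horizon $n+k+3$.

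If $t\in\Sigma_k(a)$, then at most $k$ original entries sum to $t+zN$ for some $0\le z\le k$. Adding the entry $(k+1-z)N$ gives $t+A$. By Lemma A.1 with $r=k+1$, the encoder separates $\Sigma_k(a)$ with error $\xi$.

For part 1, accept $t$ if the nondeterministic circuit for Entropy Difference accepts any of the queries from Lemma B.1. This rejects all of $\Sigma_k(a)$ and accepts at least $N/P$ points.

For part 2, say that $\omega$ *cuts* at $t\ge1$ if $E(t-1,\omega)\ne E(t,\omega)$. By separation, a random $\omega$ cuts at each nonzero $t\in\Sigma_k(a)$ with probability at least $1-2\xi$. The probability that $s$ independent strings all miss it is at most $e^{-P}$. A union bound gives $s$ fixed strings that together cut at all such points.

Accept $t$ if $t\ge1$ and none of these strings cuts at $t$. A quantizer has at most $2^b-1$ cuts per string, so at most $s2^b\le N/2$ points are rejected. ∎

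With fresh random strings, the last test accepts a planted sum with probability at most $e^{-P}$ and a uniform target with probability at least $1/2$. This is the distinguisher claimed in Section 4.

**Proof of Corollary 4.1.** Apply part 1 to the lists in the hypothesis. At rank $k+2$ we have $\xi=3\rho$. For additive rewards we have $\xi=(2k+5)\rho=o(1)$. In either case, a shorter polynomial-size encoder for infinitely many $n$ would contradict the hypothesis. ∎

## C GROWING DEPTH

**Proof of Theorem 2.** Use the histories (2) with $K=k+3$. Let $v_1<\dots<v_q$ be the distinct entries of the list $u$ from the proof of Theorem 1, and keep $A=(k+1)N$. Every $t\in\Sigma_k(a)$ satisfies

$$t+A=v_{i_1}+\dots+v_{i_{k+1}}$$

for some indices, with repetition allowed. To see this, pad the sum to exactly $k$ terms with copies of $N$, then add the appropriate multiple of $N$.

*The tape.* Future position 0 has $\ell=Q=N$, and position 1 has $\ell=1$. They are followed by $k+1$ blocks, each with depth prices $v_1,v_2-v_1,\dots,v_q-v_{q-1}$. Position $i\ge1$ has rebate $2^{-i}$, and all fees are zero. These prices are legal. In increasing order, each rebate exceeds the sum of its predecessors.

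Let $W$ be the total future depth price, and set

$$C_0=W+(K-1)(N+1)+\binom{k+1}2v_q,\qquad B=(2K-1)N+C_0+A.$$

Any first action followed by ones has standalone cost at most $C_0$. Thus all first actions are viable.

*The task.* Give reward $1/3$ for depth $K$ at position 0. Give reward $2/3$ if position 1 has depth $K$ and, for each $1\le h\le k+1$, position $i_h$ of block $h$ has depth at least $K-h$. This utility is monotone and depends on $K$ positions.

Consider the coordinatewise least word that earns both rewards. Its cost before rebates is the sum, over depth levels, of the total price up to the last position reaching that level. This equals

$$W+(N+1)+\sum_{h=1}^{k+1}\big[N+1+(h-1)v_q+v_{i_h}\big]=C_0+A+t.$$

Its rebates total less than one. Since $g_K=(2K-1)N-x$ and $x,t$ are integers, it is feasible exactly when $x\ge t$. Lowering its first depth saves $N$ and makes it feasible for every $x$.

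A wrong decision about using depth $K$ first therefore loses at least $1/3$. The encoder separates $\Sigma_k(a)$ with error $3\rho$, which is the only property of the instance that the refuters in Appendix B use. ∎

## D GENERATOR INSTANCES

**Proof of Theorem 3.** A one-way function yields a pseudorandom generator from $\lambda$ to $\lambda+1$ bits (Håstad et al., 1999). Let its circuit size be $O(\lambda^{e})$, with $e\ge1$. Fix an integer $C>e/\eta$. Iterating the generator gives a pseudorandom generator $G$ with $P=\lambda^C$ output bits and size $O(\lambda^{C+e})$. Both security reductions use the distinguisher only as a subroutine, so $G$ is secure against circuits with the assumed oracle gates.

*The prices.* We use the standard reduction from circuits to subset sum. Write $G$ with NAND gates, with a distinct gate for each output $o_0,\dots,o_{P-1}$. For gate $j$, with inputs $y_j,y_j'$ and output $z_j$, introduce a slack bit $\sigma_j$. The equation

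$$y_j+y_j'+2z_j+\sigma_j=3$$

has a solution $\sigma_j\in\{0,1\}$ exactly when the gate is evaluated correctly. Its left side is always at most five.

Let $u$ list the coefficients of the variables occurring in

$$N\sum_j6^j(y_j+y_j'+2z_j+\sigma_j)+\sum_{i<P}2^io_i,$$

and put $A=3N\sum_j6^j$. By uniqueness of base-six expansions, this form lies in $[A,A+N)$ exactly when all the equations hold. Consequently

$$\{u(S)-A:\ S\text{ arbitrary}\}\cap[0,N)=G(\{0,1\}^\lambda).$$

The instance $I(u,A)$ has $P\le R=O(\lambda^{C+e})$. For large $\lambda$, our choice of $C$ gives $\lambda+1\le R^\eta$ and $P\ge R^{1-\eta}$.

*The exact code.* By Lemma A.1, the number of distinct outputs of $G$ that are at most $x$ determines all feasible words. This number takes $\lambda+1$ bits.

*The lower bound.* By the same lemma, an encoder at rank $R-1$ separates the range of $G$ with error $3\rho$. Suppose it has polynomial size and $b\le[1-h_2(3\rho)]P-4$ for infinitely many $\lambda$. Submit the queries of Lemma B.1 to the oracle, and accept if any answer is yes. This test never accepts an output of $G$, yet accepts a uniform string with probability at least $1/P$. That contradicts pseudorandomness. ∎

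## E AN ENCODER FROM A REFUTER

This appendix proves Theorem 4. Put $x=\lfloor B-g_3\rfloor$ and $k_0=k-3$. One flag bit reports whether $x<0$. In that case no activation is feasible and the all-shallow word is optimal. Assume from now on that $0\le x<2^L$.

### E.1 Relevant thresholds

We restate the repair argument of the source's Theorem 6 for activation rewards. Let $D_j\ge0$ be the standalone cost of depth three at position $j$ and depth one elsewhere. The cheapest word activating $S\cup\{j\}$, where $S$ precedes $j$, costs $D_j+Q(S)$. Define

$$\mathcal T=\{D_j+Q(S_0)+rQ_i:\ i,j\text{ arbitrary},\ |S_0|\le k_0,\ 0\le r\le R\},$$

with $r$ an integer. Each element is a sum of at most $k-1$ entries of the list $u$ containing all $D_j$, all $Q_i$, and all $rQ_i$ with $1\le r\le R$. This list has length $R^2+2R$.

**Lemma E.1.** *If $\hat x\le x$ and $\mathcal T\cap(\hat x,x]=\varnothing$, then planning optimally for capacity $\hat x$ loses at most $\rho/2$.*

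*Proof.* There is no loss if the empty activation set is optimal. Otherwise take an optimal set $S\cup\{j\}$. If $|S|\le k_0$, its cost belongs to $\mathcal T$ and is therefore at most $\hat x$.

If $|S|>k_0$, then $k_0=\lceil2d/\rho\rceil$. Let $S_0\subset S$ carry the $k_0$ largest rebates, and let $q$ be the least of these. If $q=0$, the cost again belongs to $\mathcal T$. If $q>0$, put

$$t=D_j+Q(S_0)+q\lfloor Q(S\setminus S_0)/q\rfloor\in\mathcal T.$$

The true cost lies in $[t,t+q)$. Hence $t\le\hat x$, and deleting any member of $S_0$ makes the plan fit within $\hat x$.

For an MPH-$d$ reward, the losses from single deletions sum to at most $d$, since each conjunction in a maximizing sum is counted at most $d$ times (Ezra et al., 2019). Some deletion from $S_0$ therefore loses at most $d/k_0\le\rho/2$. ∎

### E.2 Certifying empty intervals

For uniform integers $0\le\alpha,\beta<2^{L+m}$, define

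$$h_{\alpha,\beta}(z)=\big\lfloor((\alpha z+\beta)\bmod2^{L+m})/2^L\big\rfloor.$$

This family is pairwise independent on $[0,2^L)$ (Dietzfelbinger, 1996). For $h=h_{\alpha,\beta}$ and a level $0\le s\le L$, form a list $a^{s,h}$ over $\mathbb Z_{2^m}$ from the entries

$$h_{\alpha,0}(\lfloor u_i/2^s\rfloor)\qquad\text{and}\qquad h(r)+r'\quad(0\le r,r'<k).$$

There are at most $n$ entries. Pad with zeros to length $n$.

Suppose the dyadic interval $[z2^s,(z+1)2^s)$ contains an element $u(S)\in\mathcal T$, with $|S|\le k-1$. Then $z=\sum_{i\in S}\lfloor u_i/2^s\rfloor+r$ for some $0\le r<k$. This expresses $\alpha z+\beta$ as a sum of at most $k$ terms, the last being $\alpha r+\beta$. Their lowest $L$ bits produce a carry $r'<k$, so

$$h(z)\equiv\sum_{i\in S}h_{\alpha,0}(\lfloor u_i/2^s\rfloor)+h(r)+r'\pmod{2^m}.$$

Thus $h(z)\in\Sigma_k(a^{s,h})$, and the refuter rejects it.

Draw $\lceil2L/\delta\rceil$ independent shared hashes. Call an interval *certified* if, for one of them, the refuter accepts the target $h(z)$ with the list $a^{s,h}$. We have shown that a certified interval contains no element of $\mathcal T$.

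### E.3 Counting cells

Fix $s$. Let $Z$ be the set of indices $z$ that are accepted with probability below $\delta/2$ over one hash. Suppose $Z$ is nonempty, and draw $z$ uniformly from it. The leftover hash lemma (Håstad et al., 1999) puts $(h,h(z))$ within statistical distance $\frac12\sqrt{2^m/|Z|}$ of $h$ paired with an independent uniform target. A uniform target is accepted with probability at least $\delta$ for every $h$. Hence $|Z|\le2^m/\delta^2$.

Each index outside $Z$ remains uncertified with probability at most $e^{-L}$, and there are at most $2^L$ indices. Over all levels, the expected number of uncertified intervals is therefore at most $(L+1)(2^m/\delta^2+1)$.

Define the *cell* of $x$ to be the largest certified dyadic interval containing it, or $\{x\}$ if there is none. The cells partition $[0,2^L)$. Every cell other than the whole range has an uncertified parent, so the expected number of cells is at most

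$$M=5(L+1)2^m/\delta^2.$$

The left endpoint $\hat x$ of the cell of $x$ satisfies the hypothesis of Lemma E.1.

### E.4 The message

The encoder finds its cell by testing the $L+1$ dyadic intervals containing $x$. It sends a fresh shared pairwise independent hash of $\hat x$ with $\lceil\log(2M/\rho)\rceil$ bits. Together with the flag, this meets the claimed length and time bounds.

The actor lists all cells and plans for the smallest left endpoint having the received hash. That endpoint is always at most $\hat x$, so the plan is safe. By a union bound over the other cells, it differs from $\hat x$ with probability at most $\rho/2$. Rewards lie in $[0,1]$, so Lemma E.1 bounds the expected regret by $\rho$. ∎
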